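# Best-Response Multiagent Learning When Policies Never Settle

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weinberg and Rosenschein showed how a single agent can learn a best response in a stochastic game when the policies of all other agents converge. We remove both restrictions. Any number of agents may use our algorithm, and the others may adapt forever, with steps of size $o(1/\log t)$ on each state's visit clock. No learner is told which agents are which, or how fast they move. With probability 1, every learner's Q-values become accurate and its loss against the best response to the current strategies tends to zero. This holds in every finite discounted general-sum game, with no ergodicity assumption. We also prove two limits. The bound $o(1/\log t)$ cannot be relaxed to $c/\log t$ for any $c>0$, and no algorithm achieves the guarantee without observing the other agents' actions.*

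## 1. Introduction

An agent that learns among other learners faces a moving target. Weinberg and Rosenschein [21] addressed this with the NSCP-learner, whose Q-values converge to the best-response values when every other policy has a limit. Their analysis relies on the usual Q-learning conditions, under which each joint action is tried infinitely often in each state. They left open the case of policies with no limit, and observed that their algorithm has no guarantee against copies of itself.

We present the NSDP-learner (for Non-Stationary Drifting Policies). It makes the same observations as the NSCP-learner: states, joint actions and its own rewards. Our main result, Theorem 1, strengthens theirs in three ways.

- **The opponents need not converge.** It is enough that their strategy at a state changes by $o(1)$ over the last $O(\log\nu)$ of its $\nu$ visits. They may react to the learner, and no rate need be known.
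- **The opponents may include other NSDP-learners.** Each learner obtains the guarantee, in any mixture of learners and drifting agents, even if some drifting agents pose as learners.
- **Nothing is assumed about transitions or coverage.** The algorithm supplies its own exploration, which vanishes in the limit.

Section 5 shows that the drift threshold is sharp and that observing actions is necessary.

### 1.1. Best-Response Learning in Multiagent Environments

Bowling and Veloso [3] asked for algorithms that best-respond to converging opponents and that themselves converge. Conitzer and Sandholm's AWESOME [6] handles eventually stationary opponents and self-play in known repeated games. Sayin et al. [18] handle asymptotically stationary opponents and self-play in zero-sum stochastic games. They do not need to observe actions, but they assume reachability.

Mixed populations were studied by Powers, Shoham and Vu [17], whose work is the closest to ours in its aim. Several agents use their algorithm, and the rest are stationary or have bounded memory. Chakraborty and Stone [4] also combine self-play with bounded-memory opponents. Both papers concern known repeated games. Leike, Taylor and Fallenstein [13] obtain mutual best responses in unknown environments, for a countable class of policies, in probability, and using a reflective oracle.

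A different line of work bounds dynamic regret in drifting Markov Decision Processes (MDPs), assuming resets or a bounded diameter [5, 20]. These bounds concern one learner's average loss. They tolerate faster drift than we do, but allow a large loss infinitely often, and Proposition 2 shows that at such speeds this is unavoidable. Liu et al. [15] allow arbitrary opponents in episodic games. Their benchmark is a max-min value over the opponent's policies, not the current best response.

Self-play alone can often be handled without observing actions, as in generic matrix games [10] and, approximately, symmetric stochastic games [23]. Proposition 4 shows that no method of that kind extends to our setting.

Several of our tools are borrowed. The choice of window is Lepski's method [14], which Mazzetto and Upfal [16] use in a similar form for unknown drift. The scale $1/\log t$ is familiar from stochastic approximation [2], and count-based vanishing exploration from [19]. Comparing two predictions where they disagree comes from the testing of experts [1, 7]. Sending payoffs through actions appears in [12], and signals that the target opponents cannot imitate appear in [4, 17].

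## 2. Framework and Definitions

Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or table.

**Definition 1** *A* stochastic game *has agents $1,\dots,n$, a finite state set $S$, finite action sets $A_j$, and a discount factor $\beta\in[0,1)$. Write $A=\prod_jA_j$. When $a\in A$ is played at $s$, the next state and a bounded reward vector are drawn from a fixed distribution. The transition probabilities are $P(s'|s,a)$, and the mean reward of agent $j$ is $r^j(s,a)$.*

An agent with one action can be deleted, so we assume $|A_j|\ge2$.

**Definition 2** *A* strategy rule *for $j$ assigns a distribution on $A_j$ to each state. A* policy *chooses a rule $\pi^j_t$ at each step $t$, possibly depending on the past.*

Let $\mathcal F_t$ contain everything up to and including the state $s_t$ and the profile of rules $\pi_t$. Given $\mathcal F_t$, the actions $a^j_t\sim\pi^j_t(s_t)$ are independent. Let $\nu_t(s)$ count the visits to $s$ before $t$, and let $S_\infty$ be the set of states visited infinitely often.

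**Definition 3** *Fixing the rules $\pi^{-i}$ of the other agents gives agent $i$ an MDP. Let $V^i_*(s;\pi)$ and $Q^i_*(s,b;\pi)$ be its optimal discounted values, and let $V^i(s;\pi)$ be the value of $\pi^i$ in it. The* loss *of $i$ at step $t$ is*

$$L^i_t=V^i_*(s_t;\pi_t)-V^i(s_t;\pi_t).$$

Agents that use our algorithm are *learners*, and the others are *outsiders*. Learners know $\beta$, start together, and use the same labels for agents, states and actions. They see their own rewards and the *public history* of states and joint actions. They do not know $P$, any $r^j$, or who the other learners are. An outsider may use all of the past, including the learners' rewards.

**Definition 4** *A* forecaster *maps the public history at step $t$ to a rule $f^j_t$ for each agent $j$. It* follows *$j$ on a given run if $\|f^j_{t+1}-f^j_t\|\to0$ and $\|f^j_t(s)-\pi^j_t(s)\|\to0$ for every $s\in S_\infty$.*

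## 3. NSDP: Best-Response Learning Algorithm for Policies without a Limit

We first collect standard tools, define the class of opponents and state the theorem. We then construct the parts of the algorithm, assemble them, and prove convergence.

### 3.1. Standard Tools

The values in Definition 3 are continuous in the transitions, rewards and rules. Every finite discounted game has a *stationary equilibrium*, a profile of rules each of which is optimal against the others from every state [8].

Besides the Azuma–Hoeffding inequality, we use two facts about martingales.

- *Strong law.* If martingale differences $D_k$ satisfy $\sum_kE[D_k^2]/k^2<\infty$, their averages tend to zero with probability 1. For bounded differences this also holds along any infinite sequence of steps selected on the basis of the past.
- *Conditional Borel–Cantelli lemma* [9]. If $\xi_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then with probability 1 the series $\sum\xi_t$ and $\sum E[\xi_t|\mathcal F_t]$ converge or diverge together.

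### 3.2. Slow Policies

**Definition 5** *The policy of $j$ is* slow *on a given run if, for every $s\in S_\infty$ and $c>0$,*

$$\max\left\{\|\pi^j_u(s)-\pi^j_t(s)\|\;:\;u\le t,\ \ \nu_t(s)-\nu_u(s)\le c\ln\nu_t(s)\right\}\to0 .$$

Every convergent policy is slow. Section 4 gives examples with no limit.

**Theorem 1** *In any stochastic game, let any nonempty set of agents use the NSDP-learner with a common forecaster. With probability 1, if the forecaster follows every outsider, then every learner $i$ satisfies*

$$L^i_t\to0\qquad\text{and}\qquad\max_{b\in A_i}\left|Q^i_t(s_t,b)-Q^i_*(s_t,b;\pi_t)\right|\to0,$$

*where $Q^i_t$ is its Q-table. Moreover, one parameter-free forecaster follows, with probability 1, every agent whose policy is slow.*

Forecasting and then best-responding is not enough when there are several learners. As the outsiders drift, an equilibrium among the learners can disappear, and the learners must then jump together. They therefore compute a common *plan* $x_t$, a profile of rules determined by the public history. The main difficulty is deciding which agents can be trusted to follow it.

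Let $\mathcal E$ denote the event that the forecaster follows every outsider.

### 3.3. Modeling Slow Policies

**Lemma 1** *Let $p_t$ and $g^m_t$, $1\le m\le M_t$, be vectors, with $M_t\to\infty$. Suppose that for each $m$ we have $\|g^m_t-p_t\|\le2/m$ for all large $t$. Let $f_t=g^M_t$, where $M\le M_t$ is the largest index such that $\|g^m_t-g^M_t\|\le4/m$ for all $m\le M$. Then $\|f_t-p_t\|\to0$.*

**Proof:** Fix $k$. For large $t$ and all $m\le k$ we have $\|g^m_t-g^k_t\|\le2/m+2/k\le4/m$. Hence $M\ge k$, and $\|f_t-p_t\|\le4/k+2/k$. ∎

Our forecaster treats each agent $j$ and state $s$ separately. Put $\nu=\nu_t(s)$. If $\nu=0$, it outputs the uniform distribution. Otherwise, for each $m$ with $\ell_m=\lceil m^2\ln(\nu+1)\rceil\le\nu$, let $g^m_t$ be the empirical distribution of $j$'s actions over the last $\ell_m$ visits to $s$. The forecast $f^j_t(s)$ is selected as in Lemma 1.

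**Lemma 2** *With probability 1, this forecaster follows every agent whose policy is slow.*

**Proof:** Fix $j$, $s$ and $m$. By the Azuma–Hoeffding inequality, the probability that visit $\nu$ occurs and $g^m$ then differs by more than $1/m$ from the average of $j$'s mixed actions over its window is at most

$$2|A_j|e^{-2\ell_m/m^2}\le2|A_j|(\nu+1)^{-2}.$$

So with probability 1 this happens for only finitely many $\nu$.

If the policy is slow and $s\in S_\infty$, that average differs from $\pi^j_t(s)$ by $o(1)$. Lemma 1 then gives $f^j_t(s)-\pi^j_t(s)\to0$. Slowness also gives $\pi^j_{t+1}(s)-\pi^j_t(s)\to0$, so the increments of $f^j_t(s)$ vanish. For $s\notin S_\infty$ the forecast is eventually constant. ∎

### 3.4. Exploration

An outsider may open a part of the game only at very sparse times. We therefore tie exploration to how often the present situation has occurred.

Time is divided into *laps*. A step is *fresh* if its state has not occurred earlier in the current lap. The lap ends as soon as $|S|-1$ consecutive steps have not been fresh; when $|S|=1$, every step is a lap. A lap has at most $|S|^2$ steps, and each fresh step is followed by at least $|S|-1$ steps of the same lap. The plan will change only at the start of a lap.

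The *context* of a fresh step $u$ is $(s_u,x_u,f_u)$. Two contexts lie in the same *$m$-cell* if they have the same state and the same value of $\lfloor my\rfloor$ for each coordinate $y$ of the plan and forecasts. Let $N_m(u)$ count the fresh steps, up to and including $u$, whose context lies in the same $m$-cell as that of $u$. Define

$$\eta_u=\max_{m\ge1}\frac1{m+\ln N_m(u)},\qquad \epsilon_t=\max\{\eta_u: u\le t\text{ is a fresh step of the current lap}\}.$$

**Lemma 3** *We have $1/(1+\ln t)\le\epsilon_t\le1$ and $\epsilon_t\to0$. If infinitely many fresh steps $u$ have their context in a given cell, then $\sum\eta_u^k=\infty$ over those steps, for every integer $k\ge1$.*

**Proof:** The upper bound is clear, and $m=1$ gives the lower bound. For each $m$ there are finitely many $m$-cells, so $N_m(u)\to\infty$. Hence $\limsup\eta_u\le1/M$ for every $M$. Laps have bounded length, so $\epsilon_t\to0$. For an $m$-cell, the sum is at least $\sum_{N\ge1}(m+\ln N)^{-k}=\infty$. ∎

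Except during the challenges defined next, learner $i$ uses the rule

$$\pi^i_t(s)=(1-\epsilon_t)\,x^i_t(s)+\epsilon_t\,\mu^i_t. \tag{1}$$

The distribution $\mu^i_t$, specified in Section 3.6, gives each action probability at least $1/(3|A_i|)$.

### 3.5. Screening the Other Agents

All agents start out *trusted*. A statistical test of whether they follow the plan will sometimes accuse a learner. We therefore let the accused clear itself in a way that a learner always can, and a predictable agent eventually cannot.

For each trusted agent $j$, action $b\in A_j$ and integer $m\ge1$, keep a score $Z^j(b,m)$, initially zero. Step $t$ is a *$(b,m)$-dispute* for $j$ if $j$ is not under challenge, $m\le t$, and

$$f^j_t(b|s_t)\ge x^j_t(b|s_t)+3/m .$$

After such a step, add to $Z^j(b,m)$ the amount

$$\mathbf 1\{a^j_t=b\}-x^j_t(b|s_t)-\epsilon_t-1/m. \tag{2}$$

The evidence against $j$ is

$$W^j=\frac1{|A_j|}\sum_{b\in A_j}\sum_{m\ge1}2^{-m}\exp\left(8Z^j(b,m)/m\right).$$

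If $j$ has passed $k-1$ challenges, is not under challenge, and has $W^j>k$, its $k$-th *challenge* begins. For the next $k$ steps it must play the action to which $f^j_t(s_t)$ gives the least probability, with ties broken by label. Learners comply. An agent that plays anything else is *expelled*, and is never trusted or challenged again. All of this is computed from the public history.

**Lemma 4** *No learner is expelled. With probability 1 on $\mathcal E$, there are finitely many challenges, and every outsider $j$ that is never expelled satisfies $\|x^j_t(s_t)-f^j_t(s_t)\|\to0$.*

**Proof:** Let $j$ be a learner. It passes every challenge. By (1), the increment (2) has conditional mean at most $-1/m$, and it ranges over an interval of length 1. By Hoeffding's lemma, a dispute multiplies $\exp(8Z^j(b,m)/m)$ by a factor whose conditional mean is at most

$$\exp\left(-8/m^2+(8/m)^2/8\right)=1.$$

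So $W^j$ is a nonnegative supermartingale, and is bounded with probability 1. Thus $j$ is challenged finitely often.

Now let $j$ be an outsider. Let $B_k$ be the event that $j$ passes a $k$-th challenge during which its rule always gives the required action probability at most $3/4$. Then $\Pr(B_k)\le(3/4)^k$, so only finitely many $B_k$ occur. The forecast gives the required action probability at most $1/2$. On $\mathcal E$, the true probability is therefore eventually at most $3/4$. Hence $j$ passes finitely many challenges, and it fails at most one.

Suppose $j$ is never expelled. Then $W^j$ is bounded. If $\|x^j_t(s_t)-f^j_t(s_t)\|$ does not tend to zero, then, since both are probability vectors, some pair $(b,m)$ has infinitely many disputes. On $\mathcal E$, the conditional mean of (2) at these steps is at least $2/m-o(1)$. The strong law gives $Z^j(b,m)\to\infty$, so $W^j\to\infty$, a contradiction. ∎

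An outsider can thus stay trusted forever, but only if the plan describes its play correctly in the limit.

### 3.6. Learning the Game and the Plan

Let $\hat P_t(\cdot|s,a)$ be the empirical next-state distribution, and $\hat r^i_t(s,a)$ the average reward of learner $i$. An untried pair is given a self-loop and reward zero. The table $Q^i_t$ is the optimal Q-function of the MDP defined by $\hat P_t$, $\hat r^i_t$ and $x^{-i}_t$.

Learners disclose their rewards through their exploration. Define the rescaled table

$$w^i_t=\frac12+\frac{\hat r^i_t}{2(1+\|\hat r^i_t\|)},$$

whose entries lie in $[0,1]$. Let $z_t$ run cyclically through $S\times A$. The distribution $\mu^i_t$ gives probability $(1+w^i_t(z_t))/3$ to the first action $b^i_1$ of $A_i$, and divides the rest equally among the other actions. For every agent $j$, put

$$Y^j_t=\frac3{\epsilon_t}\left(\mathbf 1\{a^j_t=b^j_1\}-(1-\epsilon_t)\,x^j_t(b^j_1|s_t)\right)-1 .$$

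The *public table* $\tilde w^j_t(z)$ is the average of $Y^j_u$ over $u<t$ with $z_u=z$, or zero if there is no such $u$.

**Lemma 5** *With probability 1 on $\mathcal E$, the following holds for every learner $i$. The estimates $\hat P_t$ and $\hat r^i_t$ have limits $\hat P$ and $\hat r^i$, which are correct at every pair $(s,a)$ played infinitely often. The public table $\tilde w^i_t$ converges to a positive affine transformation of $\hat r^i$.*

**Proof:** At a pair played infinitely often, apply the strong law. At any other pair the estimates are eventually constant. So $w^i_t$ converges to a positive affine transformation of $\hat r^i$.

By (1) and Lemma 4, $E[Y^i_t|\mathcal F_t]=w^i_t(z_t)$ for all large $t$. By Lemma 3, $|Y^i_t|\le4(1+\ln t)$. The strong law therefore applies along the steps with $z_t=z$, and $\tilde w^i_t$ has the same limit as $w^i_t$. ∎

The public table of an outsider may be meaningless, and we need no property of it.

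The plan is constant during an *epoch*. At the first step $t_0$ of an epoch, each expelled agent $j$ is assigned the rule $f^j_{t_0}$. With those rules fixed, the trusted agents are assigned a stationary equilibrium of the game with transitions $\hat P_{t_0}$ and rewards $\tilde w^j_{t_0}$. The set of such equilibria is nonempty and compact, and all learners take its lexicographically first point.

Let $d_t$ be the largest distance between $f^j_t$ and the rule planned for $j$, over expelled $j$, with $d_t=0$ if there are none. When a lap starts at step $t$, a new epoch begins if

$$(t-t_0)\,(d_t+1/t_0)\ge1. \tag{3}$$

**Lemma 6** *Every epoch ends. On $\mathcal E$, we have $d_t\to0$, and the lengths of the epochs tend to infinity.*

**Proof:** Condition (3) holds once $t\ge2t_0$. Consider an epoch that starts after the last expulsion. Let $\delta$ be the supremum of $\|f^j_{u+1}-f^j_u\|$ over $u\ge t_0$ and expelled $j$, or zero if no agent is expelled. On $\mathcal E$, $\delta\to0$ as $t_0\to\infty$.

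At the start $t$ of any later lap of the epoch, $d_t\le(t-t_0)\delta$ and $d_t<1/(t-t_0)$, so $d_t\le\sqrt\delta$. Hence $d_t\le\sqrt\delta+|S|^2\delta$ throughout the epoch. Its length $\ell$ satisfies $\ell(\ell\delta+1/t_0)\ge1$, so $\ell\to\infty$. ∎

### 3.7. NSDP-learner Skeleton

At each step $t$, learner $i$ does the following.

1. Observe $s_t$. Update the forecasts, $\hat P_t$, $\hat r^i_t$ and the public tables.
2. If $t=1$, or a lap starts and (3) holds, compute a new plan.
3. Compute $Q^i_t$. If the step is fresh, update the cell counts and $\epsilon_t$.
4. Start any challenge that is due, including its own.
5. If under challenge, play the required action. Otherwise play according to (1).
6. Observe the joint action and its own reward. Update the scores, and expel any agent that failed a challenge.

### 3.8. Convergence to Best Responses

Let $(s,x,f)$ be a limit point of the contexts of fresh steps. Call a joint action $a$ *available* at $s'$ if $f^j(a^j|s')>0$ for every outsider $j$. Let $R$ consist of $s$ and the states reachable from it by available joint actions and transitions of positive probability.

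**Lemma 7** *With probability 1 on $\mathcal E$, the following holds for every such limit point, every $s'\in R$, every $a$ available at $s'$, and every $m$. There are infinitely many $t$ with $(s_t,a_t)=(s',a)$, $\|x_t-x\|\le2/m$, and $\|f^j_t-f^j\|\le2/m$ for all outsiders $j$.*

**Proof:** Choose a path

$$s=s^{(0)},a^{(0)},s^{(1)},\dots,s^{(l)}=s',\ a^{(l)}=a,\ s^{(l+1)}$$

with $l\le|S|-1$, available actions and possible transitions. Let $\kappa>0$ be a lower bound on its transition probabilities and on the probabilities that $f$ gives to the outsiders' actions along it. We may increase $m$ so that $3/m\le\kappa/2$.

Some $m$-cell contains infinitely many terms of a sequence of contexts converging to $(s,x,f)$. Every context in that cell has state $s$ and is within $1/m$ of $(x,f)$. Let $U_h$ be the set of fresh steps $u$ with context in this cell for which $(s_u,a_u,\dots,s_{u+h})$ agrees with the path. We prove by induction on $h\le l+1$ that

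$$\sum_{u\in U_h}\eta_u^k=\infty\quad\text{for every integer }k\ge1. \tag{4}$$

For $h=0$ this is Lemma 3. Let $h\le l$ and let $u\in U_h$ be large. Step $u+h$ lies in the same lap as $u$, so $x_{u+h}=x_u$ and $\epsilon_{u+h}\ge\eta_u$. By Lemma 4 no challenge is in progress. Each learner $i$ therefore plays its part of $a^{(h)}$ with probability at least $\eta_u/(3|A_i|)$.

For an outsider $j$, Definition 4 gives $\|f^j_{u+h}-f^j\|\le2/m$. Since all late states lie in $S_\infty$, it also gives $\|\pi^j_{u+h}(s^{(h)})-f^j(s^{(h)})\|\le3/m$. So $j$ plays its part with probability at least $\kappa/2$. Thus, for some $c>0$ and all large $u\in U_h$,

$$\Pr(u\in U_{h+1}\mid\mathcal F_{u+h})\ge c\,\eta_u^n .$$

Apply the conditional Borel–Cantelli lemma to $\eta_u^k\mathbf 1\{u\in U_{h+1}\}$. By (4) with exponent $k+n$, the conditional means have infinite sum. This proves (4) for $h+1$.

There are countably many cells, paths and exponents, so one null set covers all these applications, whatever the limit point. Finally, $U_{l+1}$ is infinite, and the steps $t=u+l$ for large $u\in U_{l+1}$ have the required properties. ∎

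**Proof of Theorem 1:** The last assertion is Lemma 2. For the rest, fix a run in $\mathcal E$ on which Lemmas 4–7 hold, and a learner $i$. By Lemmas 4 and 6, every outsider $j$, expelled or not, satisfies

$$\|x^j_t(s_t)-f^j_t(s_t)\|\to0. \tag{5}$$

It suffices to show that every sequence of steps tending to infinity has a subsequence along which both limits hold. For a step $t$, let $u(t)$ be the first visit to $s_t$ in its lap. This step is fresh, and $x_{u(t)}=x_t$. By compactness, pass to a subsequence with

$$s_t=s,\qquad x_t\to x,\qquad f_{u(t)}\to f,\qquad\pi_t\to\pi .$$

Apply Lemma 7 to $(s,x,f)$. It shows in particular that $R\subseteq S_\infty$.

We first claim that $\pi=x$ on $R$. For a learner this follows from (1), since $\epsilon_t\to0$ and challenges cease. For an outsider $j$, Definition 4 and $t-u(t)\le|S|^2$ give $\pi^j=f^j$ on $R$. Lemma 7 and (5) give $\|x^j(s')-f^j(s')\|\le4/m$ for all $s'\in R$ and all $m$. The claim follows.

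Next, every available pair $(s',a)$ with $s'\in R$ is played infinitely often. By Lemma 5, $\hat P$ and $\hat r^i$ are correct there. At a state of $R$, any action of $i$ combined with actions in the support of $\pi^{-i}$ is available. So $R$ is closed in the true MDP $(P,r^i,\pi^{-i})$, and on $R$ this MDP coincides with the estimated MDP $(\hat P,\hat r^i,x^{-i})$. By continuity, $Q^i_t(s,\cdot)$ and $Q^i_*(s,\cdot\,;\pi_t)$ have the same limit.

Finally, $i$ is always trusted. Hence $x^i_t$ is optimal against $x^{-i}_t$ for the transitions and public table at the start of the epoch. These starting times tend to infinity, and positive affine transformations of rewards preserve optimality. By Lemma 5 and continuity, $x^i$ is optimal in the estimated MDP. Therefore $\pi^i$ is optimal from $s$ in the true MDP, and $L^i_t\to0$ along the subsequence. ∎

The convergence statement of [21] is the following special case.

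**Corollary 1** *Let $i$ be the only learner, using the forecaster of Section 3.3, and let the other policies converge to $\pi_*$ with probability 1. Let $v_t(s)=\max_bQ^i_u(s,b)$, where $u$ is the latest visit to $s$, with $v_t(s)=0$ before the first visit. With probability 1, at every pair $(s,a)$ played infinitely often,*

$$\hat r^i_t(s,a)+\beta\sum_{s'}\hat P_t(s'|s,a)\,v_t(s')\;\to\;r^i(s,a)+\beta\sum_{s'}P(s'|s,a)\,V^i_*(s';\pi_*).$$

**Proof:** Theorem 1 and continuity give $v_t\to V^i_*(\cdot\,;\pi_*)$ on $S_\infty$. Every possible successor of such a pair lies in $S_\infty$. Now apply Lemma 5. ∎

## 4. Examples of Slow Opponents

**Proposition 1** *The policy of $j$ is slow with probability 1 in each of the following cases.*

*(a) Its rule at $s$ changes only after a visit to $s$, and by $o(1/\ln\nu)$ after the $\nu$-th visit.*

*(b) $\|\pi^j_{t+1}-\pi^j_t\|=o(1/\ln t)$, and there are $H$ and $p>0$ such that, after any history, each state is visited in the next $H$ steps with probability at least $p$.*

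**Proof:** In case (a), the maximum in Definition 5 is bounded by $c\ln\nu$ terms of size $o(1/\ln\nu)$.

In case (b), consider the $K=\lceil C\ln t\rceil$ blocks of $H$ steps preceding $t$. By the Azuma–Hoeffding inequality, at least $pK/2$ of them contain a visit to $s$, except with probability $e^{-p^2K/2}$. Choose $C$ so that this probability is at most $t^{-2}$ and $pK/2>c\ln t$. Then, for all large $t$, every $u$ in Definition 5 satisfies $t-u\le HK$. The rule changes by $o(1)$ over that many steps. ∎

The direction of each change is unrestricted. Case (a) thus includes policy hill-climbing [3] with step sizes $\nu^{-\alpha}$ for any $\alpha>0$, or even $1/\ln^2(\nu+1)$. When the steps have infinite sum, an opponent can cross its whole strategy space infinitely often. By comparison, the example opponent in [21] halves its step after every epoch.

## 5. Impossibility Results

All games in this section have one state. The loss $L^i_t$ is then the one-step loss divided by $1-\beta$.

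### 5.1. Faster Drift

In the *matching game*, a learner and an opponent each choose 0 or 1. The learner earns 1 if the choices agree and 0 otherwise. Let $q_t$ be the opponent's probability of choosing 1.

**Proposition 2** *For every $c>0$ and every learning algorithm, there is a fixed sequence $(q_t)$ with $|q_{t+1}-q_t|\le c/\ln t$ for $t\ge2$ against which $\limsup L_t>0$ with probability 1.*

**Proof:** Let $h=\min(c/2,1/10)$. Put $T_1=3$, $\ell_k=\lceil\ln T_k\rceil$ and $T_{k+1}=T_k+2\ell_k$. Draw independent fair signs $\sigma_k$. Set $q_1=q_2=1/2$ and

$$q_{T_k+u}=\tfrac12+\sigma_kh\min(u,2\ell_k-u)/\ell_k\qquad(0\le u\le2\ell_k).$$

Since $T_{k+1}\le T_k^2$, the drift bound holds.

Before step $T_k+\ell_k$, the learner sees $\ell_k-1$ actions that depend on $\sigma_k$. Each has likelihood ratio between $2/3$ and $3/2$, and $(3/2)^{\ell_k-1}\le\sqrt{T_k}$. So each sign has posterior probability at least $1/(2\sqrt{T_k})$.

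At that step the learner gives some action weight at least $1/2$. If this is the wrong action, it loses at least $h$. Given everything before $T_k$, such a loss has probability at least $1/(2\sqrt{T_k})$. These bounds have infinite sum, because $T_k=O(k\ln k)$. By the conditional Borel–Cantelli lemma, the loss is at least $h$ infinitely often, with probability 1. Fubini's theorem gives a fixed sequence of signs with this property. ∎

### 5.2. Opponents That Cannot Be Forecast

For gradually changing opponents that ignore the learner, the hypothesis of Theorem 1 is also necessary.

**Proposition 3** *Let $\mathcal C$ be a class of fixed sequences $(q_t)$ of distributions on a finite set $B$, each with $\|q_{t+1}-q_t\|\to0$. Suppose that for every two-agent, one-state game with opponent action set $B$, some algorithm has $L_t\to0$ with probability 1 against each member of $\mathcal C$. Then one forecaster follows each member of $\mathcal C$ with probability 1.*

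**Proof:** Let the learner's actions $y$ form a finite Euclidean $1/m$-net of the distributions on $B$. Let its reward against $b$ be $-\|y-e_b\|_2^2$, where $e_b$ is the point mass at $b$. Its expected reward is $-\|y-q_t\|_2^2$ plus a term independent of $y$. By Jensen's inequality, $L_t\to0$ implies that the mean of its mixed action is within $1/m+o(1)$ of $q_t$.

Let $g^m_t$ be the expectation of this mean over the learner's own randomization, with the opponent's past actions held fixed. That randomization is independent of the opponent's actions. Fubini's theorem and Fatou's lemma therefore give $\limsup\|g^m_t-q_t\|\le1/m$ with probability 1. Lemma 1, with $M_t=t$, yields a forecast with $f_t-q_t\to0$. Its increments vanish because those of $q_t$ do. ∎

### 5.3. Unobserved Actions

Call a policy *payoff-based* if its mixed action is a function of the agent's own past actions and rewards. The function may be designed with full knowledge of the game.

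**Proposition 4** *There is a four-agent, one-state game with the following property. For any payoff-based policies of agents 1 and 2, there are slow policies of agents 3 and 4 under which $\limsup(L^1_t+L^2_t)>0$ with probability 1.*

The proof combines a coordinated-attack argument [11] with a martingale form of Witsenhausen's bound on agreement from correlated observations [22].

**Proof:** All actions lie in $\{0,1\}$. For $i=1,2$, independent bits $o^i$ are drawn with

$$\Pr(o^i=1\mid a)=\tfrac18+\tfrac14a^{3-i}+\tfrac12a^{i+2},$$

and learner $i$ earns $\mathbf 1\{a^i=o^i\}$. Its own history is thus the sequence of pairs $(a^i,o^i)$. Let $p^i$ and $q^i$ be the probabilities that agents $i$ and $i+2$ play 1. For learner $i$, the advantage of action 1 over action 0 is

$$p^{3-i}/2+q^i-3/4. \tag{6}$$

Time is divided into *sweeps*. The $k$-th sweep has steps $u=0,\dots,2k-1$, of which those with $u\le k$ are *rising*. Given a height $\lambda\in[1/8,7/8]$, set

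$$\theta_u=\min\left\{\lambda,\ \tfrac18+\tfrac34\min(u,2k-u)/k\right\}.$$

A sweep is *plain* if $q^1=q^2=\theta$ throughout. In Steps 1 and 2 we condition on the history before a sweep.

*Step 1: separating the learners.* Fix $\lambda$, a threshold $\gamma\le1/4$, and a set $\Gamma$ of pairs $(\theta,p)$ with $p>\gamma$. In the plain sweep, let $\tau$ be the first rising step with $\max(p^1,p^2)>\gamma$. Let $e=e(\lambda,\gamma)$ be the probability that $\tau$ exists. Let $e'$ be the probability that $\tau$ exists and $(\theta_\tau,p^i_\tau)\notin\Gamma$ for some $i$.

A *split* is a step at which one learner has $(\theta,p^i)\in\Gamma$ and the other has $p^{3-i}\le\gamma$. We claim that the outsiders, keeping $|q^i-\theta|\le\gamma/2$, can cause a split with probability at least

$$(e-e')(1-e)/9-2e'. \tag{7}$$

Consider *capped* learners, which compute $p^i$ as before but play 1 with probability $\min(p^i,\gamma)$. In the plain sweep with capped learners, let $\bar p^{\,3-i}$ be the conditional expectation of $\min(p^{3-i},\gamma)$ given $i$'s own history. Take it to be zero on impossible histories. The outsiders' attack is

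$$q^i=\theta+\left(\bar p^{\,3-i}-\min(p^{3-i},\gamma)\right)/2.$$

Run this attack against capped learners. Given the whole past, $o^i$ is independent of $a^i$ and has mean $1/8+\bar p^{\,3-i}/4+\theta/2$. So the conditional law of $(a^i,o^i)$ depends only on $i$'s own history, and that history has the same law as in the plain capped sweep.

Let $\chi^i$ indicate that $p^i>\gamma$ at some rising step. Let $D^i_u$ be the increments of the martingale $E[\chi^i\mid\text{whole past}]$. By the previous paragraph, given the past, $D^i_u$ is a function of $(a^i_u,o^i_u)$ alone.

Each value of $o^i$ has probability at least $1/8$ given $a^{3-i}$, and this differs from its marginal probability by at most $1/4$. It is therefore at least one third of the marginal probability. Hence, given the past, the joint law of $(a^1,o^1)$ and $(a^2,o^2)$ is at least $1/9$ times the product of their laws. It follows that

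$$\Pr(\chi^1\ne\chi^2)\ge\sum_uE\left[(D^1_u-D^2_u)^2\right]\ge\frac19\sum_uE\left[(D^1_u)^2\right]=\frac19\operatorname{Var}\chi^1 .$$

Capped and actual learners behave alike until the first crossing of $\gamma$. Comparing them in the plain sweep gives $e-e'\le E\chi^1\le e$. It also shows that each learner's first crossing falls outside $\Gamma$ with probability at most $e'$. Both facts concern one learner's history, so they remain true under the attack. Thus, with probability at least (7), exactly one learner crosses, and it first does so in $\Gamma$. Up to that step the caps have no effect, which proves the claim.

*Step 2: three ways to force a loss.* Let $0<\zeta\le1/20$ and $0<\gamma\le\zeta/2$. We show that there is $\delta>0$, depending only on $\zeta$ and $\gamma$, such that in any sweep the outsiders can force one of the following with probability at least $10^{-4}$:

- (A) a loss of at least $\delta$, with $q^i=\theta$;
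- (B) a loss of at least $\zeta^2/2$, with $|q^i-\theta|\le\gamma/2$;
- (C) a loss of at least $1/8$, with $|q^i-\theta|\le3\zeta/2$.

By (6), when $q^1=q^2=\theta$ the learners' equilibria are $p^1=p^2=0$ for $\theta\le3/4$, $p^1=p^2=1$ for $\theta\ge1/4$, and $p^1=p^2=3/2-2\theta$ for $1/4\le\theta\le3/4$. Put $\bar\theta=3/4-\zeta$. By compactness, there is $\delta>0$ such that whenever both losses are below $\delta$:

- if $\theta\le\bar\theta$, then $\max_ip^i\le\gamma$ or $\min_ip^i\ge\zeta$, and the former holds if $\theta=1/8$;
- if $\theta\ge\bar\theta$, then $\max_ip^i\le3\zeta$ or $\min_ip^i\ge3/4$, and the latter holds if $\theta=7/8$.

Suppose (A) cannot be forced. Then these statements hold throughout any plain sweep, except with probability $10^{-4}$. A sweep has finitely many possible histories, so $e(\lambda,\cdot)$ is continuous in $\lambda$ for each threshold.

First suppose $e(\bar\theta,\gamma)\ge0.01$. Since $e(1/8,\gamma)\le10^{-4}$, some $\lambda\le\bar\theta$ has $e(\lambda,\gamma)=0.01$. Take $\Gamma=\{\theta\le\bar\theta,\ p\ge\zeta\}$. Then $e'\le10^{-4}$, and (7) exceeds $10^{-4}$. At a split, the learner with $p^i\ge\zeta$ has advantage (6) at most $\gamma-\zeta\le-\zeta/2$. This gives (B).

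Otherwise, use the threshold $3\zeta$ and $\Gamma=\{\theta\ge\bar\theta,\ p\ge3/4\}$. We have $e(\bar\theta,3\zeta)<0.01$ and $e(7/8,3\zeta)\ge1-10^{-4}$, so some $\lambda\ge\bar\theta$ has $e(\lambda,3\zeta)=1/2$. On the rising steps with $\theta<\bar\theta$, this sweep coincides with the sweep of height $\bar\theta$. So $\tau$ falls among them with probability below $0.01$. Hence $e'\le0.0101$, and (7) again exceeds $10^{-4}$. At a split, the learner with $p^i\le3\zeta$ has advantage at least $3/8-5\zeta/2\ge1/4$, yet it plays 0 with probability above $1/2$. This gives (C).

*Step 3: the outsiders' policies.* Start with $\zeta=1/20$ and $\gamma=1/40$. In each sweep, use an option provided by Step 2. After using (B), halve $\gamma$. After using (C), halve both $\zeta$ and $\gamma$.

Then $q^i_t-\theta_t\to0$ on every run, and $\theta_t$ moves by $O(t^{-1/2})$ per step. So both policies are slow.

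If (C) is used infinitely often, the conditional Borel–Cantelli lemma gives infinitely many losses of at least $1/8$. Otherwise $\zeta$ is eventually constant. If (B) is then used infinitely often, there are infinitely many losses of at least $\zeta^2/2$. In the remaining case $\gamma$ and $\delta$ are eventually constant too, and (A) gives infinitely many losses of at least $\delta$. ∎

## 6. Scope of the Guarantee: a Discussion

Weinberg and Rosenschein define a limit by convergence in probability, although their proof for the Q-values uses convergence with probability 1. Corollary 1 assumes the latter, and no algorithm can manage with the former. To see this, take the matching game and independent bits $X_k$ with $\Pr(X_k=1)=1/k$. Let the opponent play $X_k$ for $T_{k-1}<t\le T_k$. Its policy converges in probability to always playing 0. Suppose a learner best-responds to every eventually constant opponent. Choose $T_k$ so large that, given $X_k=1$ and any earlier bits, the learner gives action 1 weight at least $1/2$ at $T_k$, except with probability $2^{-k}$. Since $X_k=1$ infinitely often, with probability 1 the learner fails to converge to the best response to the limit.

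Our loss compares a learner with the best response to the rules now in force. It does not credit a learner for steering the future learning of others. By Lemma 6, the plan changes on a vanishing fraction of steps. Outside a set of steps of density zero, the current rules therefore remain in force on $S_\infty$, up to $o(1)$, over any fixed horizon. When there are no outsiders, Theorem 1 says that the rules form an $o(1)$-equilibrium from the current state.

The guarantee is asymptotic, and we make no claim of efficiency. The algorithm is model-based and solves an equilibrium problem in each epoch, which the NSCP-learner does not. Since the proof uses only limit points of plans, any common solver with vanishing error would serve.

## 7. Conclusions and Future Work

Best responses can be learned with probability 1 in every finite discounted stochastic game, by any number of learners at once, among opponents that never settle. The permitted drift $o(1/\log t)$ is sharp, and the guarantee is impossible when actions are not observed.

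Two questions remain. The outsiders in Proposition 4 have no limit, and we do not know whether several payoff-based learners can succeed among outsiders that converge at an unknown rate. It would also be useful to have finite-time bounds for mixed populations when the drift is polynomially small.
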